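\documentclass[aps]{revtex4}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal order-preserving phase response curves for global synchronization by sparse Poisson impulses: the weak and strong regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which phase response curve of squared amplitude at most $B$ synchronizes non-interacting oscillators fastest under common Poisson impulses of rate $\lambda$. Speed is measured by the decay rate $\gamma$ of the mean phase distance from arbitrary initial phases. We treat order-preserving phase responses in the limit of sparse impulses, with no smoothness constraint. Every such noise obeys $\gamma\le2\pi^2\lambda B$. For impulses of a single intensity we determine the optimum at both ends of the range $0<12B<1$. As $B\to0$, the largest rate is $(12+o(1))\lambda B$. The sawtooth has rate $12\lambda B$, and the sinusoid is asymptotically slower by a factor of at least $24/\pi^2$. For $0.729<12B<1$, the largest rate is exactly $\lambda[2(12B)^{1/3}-1]$, which exceeds that of the sawtooth. Up to shifts, it is attained only by the map that resets an arc to its midpoint and by its inverse.
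\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Identical oscillators that receive the same random input can fall into step without being coupled~\cite{Teramae,Goldobin,Nakao}. How quickly they do so depends on the phase response curve (PRC), which gives the phase shift caused by an input as a function of the phase at which it arrives. It is natural to ask which PRC of a given size is the best synchronizer.

This question has been studied mainly through the Lyapunov exponent $\Lambda$, which describes infinitesimal phase differences. Abouzeid and Ermentrout~\cite{Abouzeid} obtained a nearly sinusoidal PRC for weak white noise. Hata, Arai, Gal\'an, and Nakao~\cite{Hata} solved the Euler-Lagrange equation for sparse Poisson impulses numerically, and found curves that change from a sinusoid to a sawtooth as the amplitude grows. The same criterion has been used to optimize the input pattern~\cite{Kawamura}. Finite phase differences have been considered in comparisons of particular PRCs~\cite{Galan,Marella} and in studies of the entropy of an ensemble~\cite{Song}. We know of no earlier result that optimizes a global synchronization rate over all order-preserving PRCs.

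The Lyapunov exponent cannot by itself tell how fast distant phases come together. A PRC with slope $-1$ on a very short interval has $\Lambda=-\infty$, although it hardly moves any oscillator. Minimization of $\Lambda$ therefore needs an auxiliary smoothness constraint, on which its outcome depends.

In this article we maximize instead the exponential decay rate $\gamma$ of the mean distance between two oscillators. We work in the sparse limit of Ref.~\cite{Hata}, assume that an impulse does not reverse the order of phases, and constrain only the squared amplitude $B$. We prove three results.

(i) For every distribution of impulse intensities, $\gamma\le2\pi^2D$, where $D=\lambda B$ is the variance rate of the phase.

(ii) For uniformly weak impulses, the asymptotically sharp bound is $12D$. The sawtooth attains it, whereas the sinusoid reaches at most $\pi^2D/2$ in this limit.

(iii) For strong impulses of a single intensity, $0.729<12B<1$, there are exactly two optimal PRCs up to shifts. Both have an interval of zero response, and both are faster than the sawtooth.

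With the global criterion, the sawtooth thus belongs to the weak end of the amplitude range, and different shapes take over at the strong end. At intermediate amplitudes we obtain bounds but not the exact optimum.

Several ingredients are known. The sparse model is the disturbance flow of Norris and Turner~\cite{Norris}. The relation between a monotone map and its inverse is a form of Siegmund duality~\cite{Siegmund}. The sawtooth generates a flow of bridges in the sense of Bertoin and Le Gall~\cite{Bertoin}, for which the exact decay law used below is standard. We bound rates by positive test functions, as is usual in Perron-Frobenius theory (see Ref.~\cite{Salez} for monotone chains). The last step in the proof of (ii) is a classical extremal problem for a Sturm-Liouville eigenvalue~\cite{Egorov}.

Section II defines the rate and computes it for two PRCs. Section III proves the three results, and Sec.~IV discusses them. The Appendix establishes the basic properties of the rate and shows that smooth PRCs approach the optimal values.

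%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Global synchronization by common Poisson noise}

\subsection{Phase model}

Two phases $\theta_1,\theta_2$ advance with frequency $\omega$ on a circle of length $1$. Common impulses arrive at rate $\lambda$ with independent, identically distributed intensities $c$. An impulse replaces each phase $\theta$ by
\begin{equation}
f(\theta)=\theta+G(\theta,c),
\end{equation}
where the PRC $G$ has period $1$ in $\theta$. Throughout, the PRC is {\it order-preserving}: $f$ is nondecreasing for every $c$. For a smooth PRC this means $G'\ge-1$. Upward jumps are allowed, and the values at the jumps are immaterial.

We take the {\it sparse limit} $\lambda/\omega\to0$, in which $\theta_1$ at each impulse is uniform and independent of the past. (At finite $\lambda/\omega$, the free advance between impulses, taken modulo $1$, has a density between $e^{-\lambda/\omega}$ and $e^{\lambda/\omega}$. The mean distance after $n$ impulses is therefore within a factor $e^{n\lambda/\omega}$ of its limiting value, for every PRC.) The difference $x_t=\theta_2-\theta_1\in[0,1]$ is then a Markov process. At an impulse it jumps from $x$ to
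\begin{equation}
\Delta_x(\theta)=f(\theta+x)-f(\theta)=x+\delta,\qquad \delta=G(\theta+x,c)-G(\theta,c).
\end{equation}
We write $\langle\cdot\rangle$ for the average over $\theta$ and $c$. Since $\langle\delta\rangle=0$, the process $x_t$ is a martingale.

Shifting the graph of $G$ horizontally or vertically does not affect this process. We subtract the mean of $G(\cdot,c)$, which can only reduce its amplitude, and put
\begin{equation}
B=\langle G^2\rangle,\qquad D=\lambda B .
\end{equation}

\subsection{Synchronization rate}

Let $d(x)$ be the distance from $x$ to the nearest integer. The synchronization rate is
\begin{equation}
\gamma=-\lim_{t\to\infty}\frac1t\ln \mathbb{E}\,d(x_t).
\label{rate}
\end{equation}
We denote by $\gamma_{\max}(B)$ its supremum over PRCs with a single impulse intensity and squared amplitude at most $B$.

To study $\gamma$ we use the operator $T\psi(x)=\langle\psi(\Delta_x)\rangle$. Let $\mathcal C$ be the set of concave Lipschitz functions on $[0,1]$ with $\psi(x)=\psi(1-x)$ and $\psi(0)=0$. We extend these functions periodically, and write
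\begin{equation}
V(x)=x(1-x),\qquad (\chi,\psi)=\int_0^1\chi'\psi'\,dx,\qquad U_n=3(V,T^nV)=6\int_0^1T^nV\,dx .
\end{equation}
The graph of $f$ becomes a continuous curve when its jumps are filled with vertical segments. Exchanging the two coordinates of this completed graph defines the {\it inverse} $f^*$. Let $\Delta^*$ and $T^*$ be obtained by replacing every map $f$ by $f^*$.

\begin{lemma}\label{basic}
(a) $T$ maps $\mathcal C$ into itself, and $(\chi,T\psi)=(T^*\chi,\psi)$ for $\chi,\psi\in\mathcal C$.

(b) $U_1=1-12B\ge0$. The limit $\rho=\lim U_n^{1/n}$ exists and satisfies $\rho\ge\frac23U_1$. For every $x_0\in(0,1)$, the limit (\ref{rate}) exists and equals $\lambda(1-\rho)$. Inverting all the maps changes neither $B$ nor $\rho$.

(c) If $0\ne\psi\in\mathcal C$ and $T\psi\ge r\psi$, then $\rho\ge r$. If $\psi$ is bounded, dominates a positive multiple of $V$, and satisfies $T\psi\le r\psi$, then $\rho\le r$.
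\end{lemma}

The proof is in the Appendix. Because $\gamma$ does not depend on the initial difference, it also governs the mean pairwise distance in a population.

\subsection{Two solvable PRCs}

The {\it sawtooth} is $G(\theta)=\epsilon(\frac12-\theta)$ on $(0,1)$, with $0<\epsilon\le1$ and $B=\epsilon^2/12$. Here $\delta=-\epsilon x$ with probability $1-x$, and $\delta=\epsilon(1-x)$ otherwise. Thus $TV=V-\langle\delta^2\rangle=(1-\epsilon^2)V$, and
\begin{equation}
\gamma=12\lambda B .
\label{saw}
\end{equation}

The {\it arc reset} of length $\ell$ sends an arc to its midpoint and leaves the other phases unchanged. On $[-\frac12,\frac12]$, its PRC and the PRC of its inverse are
\begin{equation}
G_\ell(\theta)=\begin{cases}-\theta,&|\theta|<\ell/2,\\ 0,&|\theta|>\ell/2,\end{cases}
\qquad
G_\ell^*(\theta)={\rm sgn}(\theta)\,(\ell/2-|\theta|)_+ ,
\label{arc}
\end{equation}
where $u_+=\max(u,0)$. Both have $B=\ell^3/12$.

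Let $\frac23\le\ell<1$ and $p=1-\ell$. Define $\phi\in\mathcal C$ by $\phi(x)=\min\{1,2x/(p+x)\}$ for $x\le\frac12$. If both oscillators lie in the arc, they merge. If exactly one does, their new distance is at least $\ell/2\ge p$, where $\phi=1$; this has probability $2\min(x,p)$. If neither does, their distance is unchanged. Hence
\begin{equation}
T\phi(x)=2\min(x,p)+(p-x)_+\,\phi(x)=2p\,\phi(x).
\end{equation}
By Lemma~\ref{basic}, both $G_\ell$ and $G^*_\ell$ have
\begin{equation}
\gamma=\lambda(2\ell-1).
\label{arcrate}
\end{equation}
This exceeds the rate of the sawtooth of equal amplitude, because $2\ell-1-\ell^3=(1-\ell)(\ell^2+\ell-1)>0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal phase response curves}

\subsection{Impulses of arbitrary strength}

We first show that the amplitude alone limits the rate.

\begin{theorem}\label{all}
For order-preserving PRCs in the sparse limit, with any distribution of intensities,
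\begin{equation}
\gamma\le\lambda\min\left\{2\pi^2B,\ \tfrac13+8B\right\}.
\end{equation}
If the random maps $f$ and $f^*$ have the same distribution up to shifts, then $\gamma\le12\lambda B$. Within this class, equality is possible for every $B\le\frac1{12}$.
\end{theorem}

The last hypothesis holds, for example, for equally frequent excitatory and inhibitory impulses that undo each other.

{\it Proof.} The bound $\frac13+8B$ is Lemma~\ref{basic}(b). For the other bound, take $\psi(x)=\sin\pi x$ and $0<x\le\frac12$, and put $q=\pi x\cot\pi x\in[0,1]$. On $[0,1]$ the sine lies below its tangents, so
\[
-\psi''(y)\le\pi^2\psi(x)\,[1+q(y-x)/x].
\]
Taylor's formula and $\langle\delta\rangle=0$ give
\begin{equation}
\psi(x)-T\psi(x)\le\pi^2\psi(x)\left[\frac{\langle\delta^2\rangle}{2}+\frac{q\langle\delta^3\rangle}{6x}\right].
\label{taylor}
\end{equation}
Let $S=G(\theta+x,c)+G(\theta,c)$. Then $\langle\delta^2\rangle=4B-\langle S^2\rangle$. Moreover,
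\[
\delta^3+3\delta S^2=4[G(\theta+x,c)^3-G(\theta,c)^3]
\]
has mean zero. Order preservation gives $\delta\ge-x$, and so $\langle\delta^3\rangle\le3x\langle S^2\rangle$. The bracket in Eq.~(\ref{taylor}) is therefore at most $2B$, and Lemma~\ref{basic}(c) yields $\rho\ge1-2\pi^2B$.

If $T=T^*$, the Cauchy-Schwarz inequality and $(V,V)=\frac13$ give $U_{2n}=3(T^nV,T^nV)\ge U_n^2$. Iterating, we obtain $\rho\ge U_1=1-12B$. Equality holds if an impulse resets the whole circle with probability $12B$ and does nothing otherwise. \hfill$\square$

\subsection{Weak impulses}

For weak impulses the sharp constant is $12$ without any symmetry assumption. The PRC may develop ever finer structure as its amplitude decreases, so the diffusion approximation for a fixed shape does not suffice to prove this.

\begin{theorem}\label{weak}
Consider order-preserving PRCs in the sparse limit.

(a) For any sequence of noises with $B_j>0$ and $\epsilon_j=\sup_{\theta,c}|G_j(\theta,c)|\to0$, we have $\limsup\gamma_j/D_j\le12$. In particular,
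\begin{equation}
\gamma_{\max}(B)=(12+o(1))\lambda B\qquad(B\to0).
\label{weakmax}
\end{equation}

(b) Fix a shape $Z$ with $\int_0^1Z=0$ and $\int_0^1Z^2=1$, such that $G=\epsilon Z$ is order-preserving for small $\epsilon>0$. Then $\limsup_{\epsilon\to0}\gamma/D=12$ if and only if $Z$ has the power spectrum of the sawtooth, $|\hat Z_k|^2=3/(\pi k)^2$ for $k\ne0$. For $Z=\sqrt2\sin2\pi\theta$, this upper limit is at most $\pi^2/2$.
\end{theorem}

{\it Proof.} The ratio $\gamma/D$ does not depend on $\lambda$, so we choose time units with $D_j=1$. Passing to a subsequence, we assume that $\gamma_j$ converges, and we fix a number $\kappa$ with $0<\kappa<\lim\gamma_j$. We must show that $\kappa\le12$.

\subsubsection{A limiting test function}

Let $P^j_t$ be the transition operator of $x_t$ for the $j$th noise. For large $j$, define
\[
\phi_j=C_j\int_0^\infty e^{\kappa t}P^j_tV\,dt,
\]
with $C_j$ chosen so that $\phi_j(\frac12)=1$. This function is concave and symmetric, and
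\begin{equation}
2d\le\phi_j\le1,\qquad P^j_t\phi_j\le e^{-\kappa t}\phi_j .
\label{super}
\end{equation}
Along a further subsequence, $\phi_j$ converges locally uniformly on $(0,1)$ to a positive concave function $\phi$.

\subsubsection{Effective diffusion coefficient}

Start the process at $x$, and put $\xi=x_t-x$ and $a_j(t,x)=\mathbb{E}\xi^2/(2t)$. The martingale $\xi$ has variance rate at most $4$ and jumps of size at most $2\epsilon_j$. Applying the generator to $\xi^2$ and $\xi^4$ gives
\begin{equation}
\mathbb{E}\xi^2\le4t,\qquad \mathbb{E}\xi^4\le C(t^2+\epsilon_j^2t),
\label{moments}
\end{equation}
with an absolute constant $C$.

Let $\theta\mapsto\theta+\Gamma(\theta)$ be the composition, up to time $t$, of the maps $\theta\mapsto\theta+G_j(\theta+\vartheta_n,c_n)$, where the $\vartheta_n$ are independent and uniform. For each $\theta$, the variable $\Gamma(\theta)$ is a compound Poisson sum with mean $0$ and variance $t$, and $\Gamma(\theta+x)-\Gamma(\theta)$ has the law of $\xi$. Since $\Gamma$ is periodic,
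\[
\int_0^1\mathbb{E}\xi^2\,dx=2\,\mathbb{E}\left[\int_0^1\Gamma^2d\theta-\Big(\int_0^1\Gamma\,d\theta\Big)^2\right]\le2t .
\]
By Fatou's lemma, the function $a(x)=\liminf_{m\to\infty}\liminf_{j\to\infty}a_j(1/m,x)$ satisfies
\begin{equation}
0\le a\le2,\qquad\int_0^1a\,dx\le1 .
\label{budget}
\end{equation}

At almost every $x$, the concave function $\phi$ has a second-order Taylor expansion with second derivative $-w(x)$. Here $w$ is the density of the absolutely continuous part of the measure $-\phi''$. Fix such an $x$ and $\eta>0$, and put
\[
Q(\xi)=\phi(x)+\phi'(x)\xi-\tfrac12(w(x)+\eta)\xi^2-K\xi^4 .
\]
For $K\ge0$ we have $Q(\xi)\le\phi(x+\xi)$ in a small neighborhood of $\xi=0$. For large $K$ we also have $Q\le0$ outside it. Hence $\phi_j(x+\xi)\ge Q(\xi)-o(1)$, uniformly for $x+\xi\in[0,1]$. Taking expectations and using Eqs.~(\ref{super}) and (\ref{moments}), we obtain
\[
(1-e^{-\kappa t})\phi(x)\le(w(x)+\eta)\,t\,\liminf_j a_j(t,x)+KCt^2 .
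\]
We divide by $t=1/m$, let $m\to\infty$, and then let $\eta\to0$. The result is
\begin{equation}
\kappa\phi\le wa\qquad\text{almost everywhere}.
\label{pointwise}
\end{equation}

\subsubsection{Optimization}

For a Lipschitz function $u$ with compact support in $(0,1)$,
\[
\int\frac{u^2w}{\phi}\,dx\le\int\Big(\frac{u^2}{\phi}\Big)'\phi'\,dx=\int\left[u'^2-\Big(u'-\frac{u\phi'}{\phi}\Big)^2\right]dx .
\]
With Eq.~(\ref{pointwise}) and Fatou's lemma, this gives
\begin{equation}
\kappa\int_0^1\frac{u^2}{a}\,dx\le\int_0^1u'^2dx\qquad\text{for all }u\in H^1_0(0,1).
\label{rayleigh}
\end{equation}
Take $u=V$. By Eq.~(\ref{budget}) and the Cauchy-Schwarz inequality, $\int V^2/a\ge(\int V)^2=\frac1{36}$, with equality only if $a=6V$. Since $\int V'^2=\frac13$, we conclude that $\kappa\le12$.

A single order-preserving PRC cannot fall with slope steeper than $-1$, which implies $\sup|G|^3\le3B$~\cite{Norris}. Equation~(\ref{weakmax}) follows from this fact, the bound just proved, and Eq.~(\ref{saw}).

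For (b), put
\[
a_Z(x)=\frac12\int_0^1[Z(\theta+x)-Z(\theta)]^2d\theta=\sum_{k\ne0}|\hat Z_k|^2(1-\cos2\pi kx).
\]
This function is continuous and $a_j(t,x)=t^{-1}\int_0^t\mathbb{E}a_Z(x_s)\,ds$, so Eq.~(\ref{moments}) shows that $a=a_Z$. If $a_Z\ne6V$, Eq.~(\ref{rayleigh}) bounds $\kappa$ by a constant smaller than $12$. If $a_Z=6V$, which is the stated condition on the spectrum, then $TV=(1-12B)V$ and $\gamma=12D$.

For the sinusoid, $a_Z=2\sin^2\pi x$. Taking $u=(\sin\pi x)^s$ in Eq.~(\ref{rayleigh}) gives $\kappa\le2\pi^2s^2$ for every $s>\frac12$, and hence $\kappa\le\pi^2/2$. \hfill$\square$

\subsection{Strong impulses}

For strong impulses the problem can be solved exactly on a whole interval of amplitudes.

\begin{theorem}\label{strong}
Let $\frac9{10}<\ell<1$. In the sparse limit, every order-preserving PRC with a single impulse intensity and $B\le\ell^3/12$ satisfies
\begin{equation}
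\gamma\le\lambda(2\ell-1).
\end{equation}
Equality holds if and only if the PRC is a shift of $G_\ell$ or of $G^*_\ell$.
\end{theorem}

{\it Proof.} Put $p=1-\ell$, $h=\frac1{10}$, and $L=\frac9{10}$. In view of Eq.~(\ref{arcrate}), it suffices to assume
\begin{equation}
B\le\ell^3/12,\qquad\rho\le2p,
\label{assume}
\end{equation}
and to deduce that $f$ or $f^*$ is a shift of the arc reset. We first show that $f$ maps a long arc into a short one. We then bound $B$ and $\rho$ from below in terms of the same two numbers.

\subsubsection{Contraction of a long arc}

Suppose that $\Delta_h(\theta)\le L$ for all $\theta$, and let $\chi=\min(d,h)$. The ten numbers $\Delta_h(\theta+jh)$, $0\le j\le9$, add up to $1$. The largest is at least $h$, and the others add up to at least $h$. Their $\chi$-values therefore add up to at least $2h$. Integrating over $0<\theta<h$ gives $T\chi(h)\ge2h^2$. Since $T\chi\in\mathcal C$, it follows that $T\chi\ge2h\chi$. Thus $\rho\ge2h>2p$, contrary to Eq.~(\ref{assume}).

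Consequently $\Delta_L(\theta+h)=1-\Delta_h(\theta)<h$ for some $\theta$. The mean of $\Delta_L$ is $L>h$, so the completed graph of $f$ meets its translate by $(L,h)$. After shifting both coordinates, we may assume that the graph passes through $(0,0)$, $(L,h)$, and $(1,1)$. Then $f$ maps $I=(0,L)$ into $[0,h]$, and it maps $E=(L,1)$ into $[h,1]$.

For almost every $\theta\in I$,
\begin{equation}
f(\theta)=\int_0^h\mathbf 1[\theta>f^*(y)]\,dy .
\label{layers}
\end{equation}
Let $z$ be the mean of $f$ over $I$. For $0<y<h$ and $\theta\in E$, put
\[
\tau(y)=\min\{f^*(y),L-f^*(y)\},\qquad\tau^*(\theta)=\min\{f(\theta)-h,1-f(\theta)\}.
\]
With $\Phi(u)=1-(1-2d(u)/\ell)_+^2$, define
\begin{equation}
A=\int_E\Phi(f-z)\,d\theta,\qquad\beta=\int_0^h\Phi(\tau)\,dy,\qquad\beta^*=\int_E\Phi(\tau^*)\,d\theta .
\end{equation}
The inverse maps $(h,1)$ into $[L,1]$. It therefore has the same structure as $f$, with $\beta$ and $\beta^*$ exchanged. Inversion preserves Eq.~(\ref{assume}), so we may assume that
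\begin{equation}
\beta^*\ge\beta .
\label{wlog}
\end{equation}

\subsubsection{Lower bound on the amplitude}

Let $m$ be the mean of $f(\theta)-\theta$ in the shifted coordinates, so that $B=\int_0^1(f-\theta-m)^2d\theta$. Let $f_0=z$ on $I$ and $f_0=f$ on $E$. Expanding the square on $I$ gives
\[
B=\int_0^1(f_0-\theta-m)^2d\theta+\int_I(f-z)^2d\theta-2\int_I(f-z)\,\theta\,d\theta .
\]
By Eq.~(\ref{layers}) and $\tau\le L/2<\ell/2$,
\[
2\int_I(f-z)\,\theta\,d\theta=\int_0^h\tau(L-\tau)\,dy\le\int_0^h\tau(\ell-\tau)\,dy=\frac{\ell^2}{4}\beta .
\]
To bound the first integral we use a pair of dual potentials, as in optimal transport~\cite{Villani}. With $u=d(f_0-z)$ and $v=d(\theta+m-z)$,
\begin{equation}
(f_0-\theta-m)^2\ge(u-v)^2\ge(\ell/2-u)_+^2-(\ell^2/4-v^2)_+ .
\label{kant}
\end{equation}
The second inequality is immediate if $u\ge\ell/2$ or $v\ge\ell/2$. Otherwise it reduces to $u(\ell-2v)\ge0$. The right-hand side has integral $\ell^2(1-A)/4-\ell^3/6$. Altogether,
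\begin{equation}
B\ge\frac{\ell^3}{12}+\frac{\ell^2}{4}(p-A-\beta)+\int_I(f-z)^2d\theta .
\label{amp}
\end{equation}

\subsubsection{Lower bound on the contraction factor}

We next prove that
\begin{equation}
\rho\ge2(A+\beta).
\label{contr}
\end{equation}
Take the test function $\psi=\min\{5d,\frac14+\frac52d,1\}\in\mathcal C$. It dominates $\Phi$, because
\[
\Phi\le4d/\ell\le\tfrac{40}{9}d,\qquad\Phi-\tfrac52d\le(1-\tfrac58\ell)^2<\tfrac14 .
\]
Its only corners in $(0,\frac12]$ are at $\psi(\frac1{10})=\frac12$ and $\psi(\frac3{10})=1$. Since $T\psi\in\mathcal C$, the inequality $T\psi\ge2(A+\beta)\psi$, and hence Eq.~(\ref{contr}), will follow from
\begin{equation}
T\psi(\tfrac1{10})\ge A+\beta,\qquad T\psi(\tfrac3{10})\ge2(A+\beta).
\label{nodes}
\end{equation}

Let $x=\frac1{10}$ or $\frac3{10}$. We divide the pairs $\{\theta,\theta+x\}$ on the circle into those with both points in $I$ and those with one point in $E$. No pair has both points in $E$.

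For pairs in $I$, the images differ by at most $h$, and $\psi$ equals $5$ times this difference. By Eq.~(\ref{layers}), these pairs contribute $5\int_0^hM(\tau)\,dy$ to $T\psi(x)$, where
\[
M(\tau)=\min(\tau,x)+\min(\tau,x-h)
\]
is the measure of the pairs that lie on opposite sides of the point $f^*(y)$ in $I$. The first term counts the pairs joined by a short arc inside $I$, and the second counts those joined across $E$.

Each $\theta\in E$ has two partners $\theta'=\theta\pm x$ modulo $1$. These fill the intervals $[x-h,x]$ and $[L-x,1-x]$, which are mirror images in $I$. We estimate $|f(\theta')-z|$ one layer at a time in Eq.~(\ref{layers}). The indicator differs from its mean over $I$ by $1-\tau/L$ on the shorter side of $f^*(y)$, and by $\tau/L$ on the longer side. The partners on the shorter side have measure $b=\min(\tau,x)-\min(\tau,x-h)$. Hence the integral of $|f(\theta')-z|$ over all partners is at most $\int_0^hN(\tau)\,dy$, where
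\[
N(\tau)=b+2(h-b)\tau/L .
\]
The value $\psi(f(\theta)-f(\theta'))$ is at least $\Phi(f(\theta)-z)-5|f(\theta')-z|$. It is also at least $\Phi(\tau^*(\theta))$. We obtain the two bounds
\begin{align}
T\psi(x)&\ge2A+5\int_0^h(M-N)\,dy,\label{first}\\
T\psi(x)&\ge2\beta^*+5\int_0^hM\,dy.\label{second}
\end{align}

For $x=\frac1{10}$ we have $M=b=\min(\tau,h)$ and $N\le2M$. The average of the two bounds gives $T\psi(\frac1{10})\ge A+\beta^*$. By Eq.~(\ref{wlog}), this proves the first inequality in Eq.~(\ref{nodes}).

For $x=\frac3{10}$,
\[
\tfrac52(M-N)=
\begin{cases}
\frac{40}{9}\tau,&\tau\le\frac15,\\[2pt]
1-\frac{50}{9}\tau(\frac3{10}-\tau),&\frac15\le\tau\le\frac3{10},\\[2pt]
1,&\tau\ge\frac3{10}.
\end{cases}
\]
In each case this is at least $\Phi(\tau)$; in the middle range it is at least $\frac89$, while $\Phi(\tau)\le\frac89$. Equation~(\ref{first}) now proves the second inequality in Eq.~(\ref{nodes}).

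\subsubsection{The optimal shapes}

Equations (\ref{assume}) and (\ref{contr}) give $A+\beta\le p$. Since $B\le\ell^3/12$, equality must hold in Eq.~(\ref{amp}), and its last term must vanish. Thus $f=f_0$, and both inequalities in Eq.~(\ref{kant}) are equalities almost everywhere.

Where $v>\ell/2$, equality forces $u=v$, and so $f-\theta-m=0$. Where $v<\ell/2$, it forces $u=0$, so that $f=z$ modulo $1$ and $|f-\theta-m|=v$. Therefore $f(\theta)-\theta-m=G_\ell(\theta+m-z)$, as required. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

For order-preserving PRCs and sparse impulses, the global synchronization rate is limited by the phase variance that the noise produces. Combining the results, we have
\[
12B\le\frac{\gamma_{\max}(B)}{\lambda}\le\min\{2\pi^2B,\tfrac13+8B\}\qquad(0<12B\le1).
\]
The lower bound is asymptotically exact as $B\to0$. For $12B>0.729$, the exact value is $2(12B)^{1/3}-1$. At no amplitude is the sawtooth slower than the optimum by more than a factor $\pi^2/6$.

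These conclusions differ from those of Refs.~\cite{Abouzeid,Hata} because the objective differs. The Lyapunov exponent describes the typical contraction of a pair that is already close. The rate $\gamma$ also accounts for the realizations in which the pair stays far apart for a long time.

Strong impulses can use a given phase variance more efficiently than weak ones. By Eq.~(\ref{arcrate}), the arc reset with $\ell=\frac34$ has $\gamma/D=128/9\approx14.2$. This exceeds the limit $12$ for weak impulses. By Theorem~\ref{all}, such a gain requires a noise that differs statistically from its inverse.

Several questions remain open. We have not found the exact optimum for $0<12B\le0.729$. The threshold $\frac9{10}$ comes from our test function, and we expect the arc reset to remain optimal somewhat below it. At the amplitude $B=0.045$ used as an example in Ref.~\cite{Hata}, the ratio $\gamma/\lambda$ is $0.54$ for the sawtooth and about $0.63$ for the arc reset, while our upper bound is about $0.69$. The supremum of $\gamma/D$ over all order-preserving noises lies between $128/9$ and $2\pi^2$, and we do not know whether the lower value is exact. Finally, our proofs do not cover PRCs that reverse the order of phases.

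%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}
\setcounter{subsection}{0}

We prove Lemma~\ref{basic} and show that the jumps of the optimal PRCs can be smoothed at arbitrarily small cost.

\subsection{Duality and existence of the rate}

Fix a map $f$ and $x,y\in[0,1]$. The planar sets
\[
\{(\theta,z):f(\theta)<z<f(\theta+x)-y\},\qquad\{(\theta,z):f^*(z+y)-x<\theta<f^*(z)\}
\]
agree up to a null set and are invariant under translation by $(1,1)$. Equating their areas per period gives $\int_0^1(\Delta_x-y)_+d\theta=\int_0^1(x-\Delta^*_y)_+dz$. The means of $\Delta_x$ and $\Delta_y^*$ are $x$ and $y$. For the Green function $g(x,y)=\min(x,y)-xy$, we therefore have
\begin{equation}
\langle g(\Delta_x,y)\rangle=\langle g(x,\Delta^*_y)\rangle .
\label{dual}
\end{equation}
Every $\psi\in\mathcal C$ is the integral of $g(\cdot,y)$ against the finite positive measure $-\psi''(dy)$. By Eq.~(\ref{dual}), $T\psi$ is concave, Lipschitz, and zero at the endpoints. It is symmetric because $\Delta_{1-x}(\theta+x)=1-\Delta_x(\theta)$. Integrating Eq.~(\ref{dual}) against $\chi''(dx)\,\psi''(dy)$ completes the proof of (a).

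Next, $TV=V-\langle\delta^2\rangle$ and $\int_0^1\langle\delta^2\rangle dx=2B$, so $U_1=1-12B$. Every $W\in\mathcal C$ satisfies
\[
4V(x)\int_0^1W\le W(x)\le2\int_0^1W .
\]
The upper bound follows from concavity. For the lower bound, $W$ is a positive mixture of the functions $\min(d,y)$ with $0<y\le\frac12$. These have integral $V(y)$, and $\min(d(x),y)\ge4V(x)V(y)$. Taking $W=T^nV$ gives
\begin{equation}
\tfrac23U_nV\le T^nV\le\tfrac13U_n .
\label{sandwich}
\end{equation}
Applying $T^m$ to the lower bound and integrating, we find $U_{n+m}\ge\frac23U_nU_m$. By Fekete's lemma, $\rho$ exists and equals $\sup_{n\ge1}(\frac23U_n)^{1/n}$. (If $U_1=0$, then $TV=0$ and $\rho=0$.)

Since $V\le d\le2V$, Eq.~(\ref{sandwich}) shows that $(T^nd(x))^{1/n}\to\rho$ for $0<x<1$. Averaging over the Poisson number of impulses gives $\gamma=\lambda(1-\rho)$. By (a), every $U_n$ is invariant under inversion. This proves (b).

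Part (c) follows by iteration, because every nonzero $\psi\in\mathcal C$ lies between two positive multiples of $V$.

\subsection{Approximation by smooth PRCs}

Let $G$ be a sawtooth with $0<\epsilon<1$ or an arc reset with $\frac23\le\ell<1$. Let $\phi\in\mathcal C$ be its eigenfunction from Sec.~II, so that $T\phi=\rho\phi$. Convolve $G$ with a smooth probability density supported in $[-1/j,1/j]$, and multiply the result by $1-1/j$. The resulting PRC $G_j$ is smooth, has $G_j'>-1$, and has squared amplitude at most $B$. We show that $\limsup\rho_j\le\rho$.

Choose $0<s<1$ with $\int_0^1(f')^sd\theta<\rho$, where $f'$ is the derivative away from the jumps. This is possible: the integral is $(1-\epsilon)^s$ for the sawtooth, where $\rho=1-\epsilon^2$, and it is $p$ for the arc reset, where $\rho=2p$. Put $\chi=d^s$.

Outside a set of phases of measure $O(x+1/j)$, the increment for $G_j$ satisfies $\Delta_x/x=(1-1/j)f'+1/j$. By H\"older's inequality, the exceptional set contributes $O((x+1/j)^{1-s})$ to $\int(\Delta_x/x)^sd\theta$. Hence there is $\rho'<\rho$ such that $T_j\chi\le\rho'\chi$ in a fixed neighborhood of the endpoints, for all large $j$. Away from the endpoints $\phi$ is bounded below, so for some constant $K$,
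\[
T_j\chi\le\rho'\chi+K\phi\qquad\text{on }[0,1].
\]
Also, $|T_j\phi-T\phi|\le C\min\{d,\|G_j-G\|_{L^1}\}\le o(1)\,\chi$. For each $\eta>0$ and all large $j$, it follows that
\[
T_j(\phi+\eta\chi)\le(\rho+\eta K)(\phi+\eta\chi).
\]
Lemma~\ref{basic}(c) gives the claim. The values of $\gamma_{\max}$ in Theorems~\ref{weak} and \ref{strong} thus remain valid, as suprema, for smooth PRCs with $G'>-1$.

\end{document}
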